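\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}^N}
\newcommand{\GO}{\mathcal{G}^N_\Omega}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Young's axiomatization of the Shapley value on random classes of games -- a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take the games with $n \geq 3$ players whose dividends lie in a given set of $q \geq 2$ numbers. There are $D^2/q$ of them, where $D = q^{2^{n-1}}$. Keep each independently with the same probability. We prove that, as the expected number $m$ of games kept tends to infinity, Young's axioms characterize the Shapley value on the resulting class with probability $\exp(-\binom{n}{2} m e^{-2m/D}) + o(1)$, uniformly in $n$ and $q$. So there is a sharp threshold at $m \sim \frac12 D \log D$. For $n \geq 4$, a typical class near the threshold has no non-empty subclass that is $M$-closed in the sense of Pintér. The same method shows that the axiomatization survives the deletion, from the class of all $n$-player games, of any set of Hausdorff dimension less than $2^{n-1}-1$, and that this bound is best possible.
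\end{abstract}

\section{Introduction}

Our subject is the range of validity of \cite{Young1985}'s axiomatization of the Shapley value \citep{Shapley1953}. Its axioms are \textit{Pareto optimality} ($PO$), the \textit{Equal Treatment Property} ($ETP$) and \textit{Marginality} ($M$). The last one compares different games, so it weakens as games are left out of the domain. We ask how many can be left out.

The axiomatization is known to hold on the superadditive games \citep{Young1985}, on the additive group generated by the subgames of a game \citep{Neyman1989}, on the constant-sum games \citep{Khmelnitskaya2003}, and on the totally balanced games \citep{CsokaPinter2016}. It fails on the assignment games \citep{BrinkPinter2015}. The result closest to ours is the general sufficient condition of \cite{Pinter2015}: the axiomatization holds on every \textit{$M$-closed} class. In such a class each game is joined by chains of games to games in which all players are equivalent. Pintér notes that the condition is not necessary.

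We measure how far it is from being necessary. We start from an $M$-closed class, the games with $n \geq 3$ players and dividends in a set of $q \geq 2$ numbers, and thin it at random. With $D = q^{2^{n-1}}$ this class has $D^2/q$ members. Our main result (Theorem \ref{main}) gives the asymptotic probability that the axiomatization holds when the expected size $m$ of the thinned class tends to infinity. It passes from $0$ to $1$ in a window of width of order $D$ around
\begin{equation}\label{mstar}
m^\ast = \frac{D}{2} \left( \log D + \log \log D + \log \frac{n(n-1)}{4} \right) .
\end{equation}
For instance, if the dividends are $0$ or $1$ and $n \to \infty$, then the threshold is the square root of the number of games, up to a logarithmic factor. For $n \geq 4$ a typical class of this size contains no game with even four equivalent players, so neither Young's induction nor Pintér's chains can be carried out inside it. The lower bound is a statement about random classes: specially built classes, such as a single symmetric game, can of course be much smaller.

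The method also gives deterministic results (Theorem \ref{deletion}). Deleting one symmetric game from the class of all games destroys $M$-closedness, but to destroy the axiomatization one must delete a set of dimension at least $2^{n-1}-1$, and this dimension is enough. One may also delete every game that has more than one pair of equivalent players.

Our probabilistic tools come from the theory of random simplicial complexes. Counting minimal cocycles modulo $2$ is the method of \cite{LinialMeshulam2006} and \cite{MeshulamWallach2009}. Exploring a cocycle along the random faces, as in Lemma \ref{trees}, is an idea of \cite{Cooley2020}, who obtain a threshold of the same shape as \eqref{mstar} for their complexes. Lemma \ref{shadow} follows the rank arguments of \cite{Karger1998}, \cite{Hoffman2017} and \cite{LuczakPeled2018}. The random structure most similar to ours is the multipartite complex of \cite{DotterrerKahle2012}, whose threshold they locate up to a constant factor.

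These theorems concern other models, and those on complexes assume a fixed dimension, which corresponds to a fixed number of players. Two further ingredients are needed here. Lemma \ref{reduction} reduces $ETP$ to a copy, with one player fewer, of the linear problem posed by $PO$ and $M$. Lemma \ref{expansion} is an expansion inequality for small sets which loses a factor $n^{O(\log n)}$, where the usual argument loses about $2^n$. This is what allows $n$ to grow while $q$ stays fixed.

Section \ref{prelim} collects the notions and the known results that we use. The theorems and their proofs are in Section \ref{results}.

\section{Preliminaries}\label{prelim}

Notation: $N = \{1,\ldots,n\}$ is the set of players, and $n \geq 3$ throughout. Logarithms are natural unless a base is shown. An event holds \textit{with high probability} (w.h.p.) if its probability tends to $1$.

A \textit{game} is a function $v : 2^N \to \R$ with $v(\emptyset) = 0$, and $\G$ is the space of all games. We write $v'_i(S) = v(S \cup \{i\}) - v(S)$. Players $i$ and $j$ are \textit{equivalent}, $i \sim^v j$, if $v'_i(S) = v'_j(S)$ whenever $i,j \notin S$. A set of pairwise equivalent players is an \textit{equivalence set}, and $v$ is \textit{symmetric} if $N$ is an equivalence set.

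The \textit{dividends} of $v$ are the unique numbers $v_T$, $\emptyset \neq T \subseteq N$, such that $v(S) = \sum_{\emptyset \neq T \subseteq S} v_T$ for all $S$. By Möbius inversion,
\begin{equation}\label{dividends}
\begin{array}{l}
v'_i = w'_i \iff v_T = w_T \text{ for all } T \ni i, \\[2pt]
i \sim^v j \iff v_{T \cup \{i\}} = v_{T \cup \{j\}} \text{ for all } T \subseteq N \setminus \{i,j\}.
\end{array}
\end{equation}
So $S$ is an equivalence set if and only if $v_T$ depends only on $T \setminus S$ and $|T|$.

A \textit{solution} on a class $A \subseteq \G$ is a map $\psi : A \to \R^N$. The axioms are the following, for all $v,w \in A$ and $i,j \in N$:

\begin{itemize}
\item $PO$: $\sum_{k \in N} \psi_k(v) = v(N)$,
\item $ETP$: if $i \sim^v j$, then $\psi_i(v) = \psi_j(v)$,
\item $M$: if $v'_i = w'_i$, then $\psi_i(v) = \psi_i(w)$.
\end{itemize}

The \textit{Shapley solution}, $\phi_i(v) = \sum_{T \ni i} v_T/|T|$, satisfies all three. We call $A$ a \textit{Young class} if no other solution on $A$ does.

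A class $A$ is \textit{$M$-closed} if, whenever $S$ is an equivalence set in $v \in A$ and $k \notin S$, some $w \in A$ has $w'_k = v'_k$ and has $S \cup \{k\}$ as an equivalence set. By iteration, a non-empty $M$-closed class contains a symmetric game.

\begin{theorem}[\cite{Pinter2015}]\label{pinter}
Every $M$-closed class is a Young class.
\end{theorem}

For $\Omega \subseteq \R$ with at least two elements, let $\GO$ be the class of games all of whose dividends lie in $\Omega$. Thus $\Omega = \R$ gives $\G$, and if $\Omega \subseteq (0,\infty)$, then all games in $\GO$ are strictly convex.

\begin{remark}\label{gridclosed}
The class $\GO$ is $M$-closed. Given $v$, $S$ and $k$, put $w_T = v_T$ if $T$ misses $S \cup \{k\}$. Otherwise put $w_T = v_{T'}$, where $T'$ contains $k$, agrees with $T$ outside $S \cup \{k\}$, and has $|T'| = |T|$. The choice of $T'$ does not matter, since $S$ is an equivalence set in $v$. By \eqref{dividends}, $w$ is as required.
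\end{remark}

Finally, we recall a form of the Chen--Stein approximation \citep[Theorem 1]{Arratia1989}. Let $Z = \sum_\alpha I_\alpha$ be a finite sum of indicator variables. Suppose that each index $\alpha$ has a set of \textit{neighbours} $\mathcal{N}_\alpha \ni \alpha$ such that $I_\alpha$ is independent of $(I_\beta)_{\beta \notin \mathcal{N}_\alpha}$. Put
\begin{equation*}
b_1 = \sum_\alpha \sum_{\beta \in \mathcal{N}_\alpha} \E I_\alpha \, \E I_\beta , \qquad b_2 = \sum_\alpha \sum_{\beta \in \mathcal{N}_\alpha \setminus \{\alpha\}} \E (I_\alpha I_\beta) .
\end{equation*}
Then
\begin{equation}\label{stein}
|\Prob(Z = 0) - e^{-\E Z}| \leq b_1 + b_2 .
\end{equation}
Expanding the variance also gives $\operatorname{Var} Z \leq \E Z + b_2$.

\section{The main result}\label{results}

We begin with an example of the two phenomena behind our theorem. The axioms can determine the Shapley value without any symmetric game, and they can fail for a purely local reason.

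\begin{example}\label{ex}
Let $n = 3$, and write $(a,b,c)$ for the additive game in which the players are worth $a$, $b$ and $c$. Let $A$ consist of the six permutations of $(0,0,1)$ and $(0,1,1)$. By $M$ and $ETP$ there are numbers $\alpha$ and $\beta$ such that, in every game of $A$, the players worth $0$ get $\alpha$ and the players worth $1$ get $\beta$. By $PO$, $2\alpha + \beta = 1$ and $\alpha + 2\beta = 2$. Hence $\alpha = 0$, $\beta = 1$, and $A$ is a Young class.

Now add the game $(2,3,0)$. The marginal contribution functions of Players $1$ and $2$ in this game occur nowhere else in the class. Any amount can be transferred between them in this game, so the larger class is not a Young class.
\end{example}

The next definition names this obstruction.

\begin{definition}\label{isolated}
An \emph{$i$-fiber} of $\GO$ is a set of the form $\{w \in \GO : w'_i = v'_i\}$, where $v \in \GO$. Two distinct fibers $F$ and $F'$ form an \emph{isolated pair} of $A \subseteq \GO$ if $F \cap A = F' \cap A \neq \emptyset$.
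\end{definition}

Our main result says that in a random class this is the only obstruction.

\begin{theorem}\label{main}
Let $n \geq 3$, $2 \leq q = |\Omega| < \infty$ and $D = q^{2^{n-1}}$. Let $A$ contain each game of $\GO$ independently with probability $p$, and put
\begin{equation*}
m = \E|A| = \frac{pD^2}{q} , \qquad \mu = \binom{n}{2} m \, e^{-2m/D} .
\end{equation*}
Along every sequence of triples $(n,\Omega,p)$ with $m \to \infty$:
\begin{itemize}
\item[(i)] w.h.p., $A$ is a Young class if and only if it has no isolated pair,
\item[(ii)] $\Prob(A \text{ is a Young class}) = e^{-\mu} + o(1)$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{threshold}
Under the assumptions of Theorem \ref{main}, write $m = m^\ast + \xi D/2$, with $m^\ast$ as in \eqref{mstar}.
\begin{itemize}
\item[(i)] The probability that $A$ is a Young class tends to $0$ if $\xi \to -\infty$, to $\exp(-e^{-c})$ if $\xi \to c \in \R$, and to $1$ if $\xi \to \infty$.
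\item[(ii)] If $n \geq 4$ and $m \leq D^{4/3}$, then w.h.p. no game in $A$ has an equivalence set of size four, and so $A$ has no non-empty $M$-closed subclass.
\end{itemize}
\end{corollary}

To prove the theorem we first turn the axioms into a linear problem. In this step $\Omega$ may be infinite.

\begin{definition}\label{frame}
Let $J$ be a set of $r \geq 2$ elements and let $\ell \geq 0$. The set $X = \Omega^{2^J \setminus \{\emptyset\}} \times \Omega^\ell$ is called a \emph{frame}. Its points have coordinates $x_T$, $\emptyset \neq T \subseteq J$, and $\ell$ extra coordinates. For $k \in J$, a \emph{$k$-fiber} is obtained by fixing the coordinates $x_T$ with $k \in T$. A \emph{$k$-function} is a function on $X$ that is constant on each $k$-fiber. A \emph{fiber sum} is a function $\sum_{k \in J} f_k$, where $f_k$ is a $k$-function. A set $A \subseteq X$ is
\begin{itemize}
\item \emph{tight}, if each real fiber sum vanishing on $A$ can be written as $\sum_k f_k$ with $k$-functions $f_k$ that all vanish on $A$,
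\item \emph{determining}, if the only real fiber sum vanishing on $A$ is zero.
\end{itemize}
\end{definition}

A determining set is tight, and a tight set that meets every fiber is determining. Isolated pairs in a frame are defined as in Definition \ref{isolated}.

We use two kinds of frames. By \eqref{dividends}, $\GO$ is a frame with $J = N$, $x_T = v_T$ and $\ell = 0$, and its fibers are those of Definition \ref{isolated}. For $i < j$, the class
\begin{equation*}
L_{ij} = \{ v \in \GO : i \sim^v j \}
\end{equation*}
is a frame with $J = N \setminus \{i\}$ and $x_T = v_{T \cup \{i\}}$. Its $2^{n-2}$ extra coordinates are $v_{\{i\}}$ and $v_T$, $\emptyset \neq T \subseteq N \setminus \{i,j\}$. The $k$-functions on $L_{ij}$ are the functions of the dividends $v_T$ with $T \supseteq \{i,k\}$. In both kinds of frames a fiber has $2^{n-1}-1$ free coordinates.

Fix a base point $z \in X$. For $x \in X$ and $\emptyset \neq S \subseteq J$, let $x^S$ be the point that agrees with $x$ in the coordinates $T \supseteq S$, and with $z$ in all others, including the extra ones. Put $x^\emptyset = x$. For any function $f$, the map $x \mapsto f(x^S)$ is a $k$-function for each $k \in S$.

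\begin{lemma}\label{identity}
A function $f$ from $X$ to an abelian group is a fiber sum if and only if
\begin{equation}\label{cube}
\sum_{S \subseteq J} (-1)^{|S|} f(x^S) = 0 \qquad \text{for all } x \in X .
\end{equation}
\end{lemma}

\begin{proof}
If: Equation \eqref{cube} writes $f(x)$ as a signed sum of the terms $f(x^S)$, $S \neq \emptyset$.

Only if: The points $x^S$ and $x^{S \cup \{k\}}$ lie in the same $k$-fiber. So for a $k$-function the terms of \eqref{cube} cancel in pairs.
\end{proof}

\begin{lemma}\label{reduction}
Suppose that $A$ is tight in $\GO$, and that $A \cap L_{ij}$ is determining in $L_{ij}$ for all $i < j$. Then $A$ is a Young class.
\end{lemma}

\begin{proof}
Let $\psi$ satisfy the three axioms on $A$. By $M$, $\psi_k - \phi_k$ is the restriction to $A$ of a $k$-function $f_k$ on $\GO$. By $PO$, $\sum_k f_k$ vanishes on $A$. Since $A$ is tight, after subtracting $k$-functions that vanish on $A$ we may assume that $\sum_k f_k = 0$ on all of $\GO$. Then for each player $i$
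\begin{equation*}
f_i(v) = f_i(v^{\{i\}}) = - \sum_{k \neq i} g_{ik}(v) , \qquad \text{where } g_{ik}(v) = f_k(v^{\{i\}}) .
\end{equation*}
The function $g_{ik}$ depends only on the dividends $v_T$ with $T \supseteq \{i,k\}$.

Fix $i < j$ and restrict these functions to the frame $L_{ij}$. There $g_{ik}$ is a $k$-function and $g_{ji}$ is a $j$-function. For $k \notin \{i,j\}$, $g_{jk}$ is a $k$-function too: if $T \supseteq \{j,k\}$, then either $i \in T$, or $v_T = v_{(T \setminus \{j\}) \cup \{i\}}$. So $f_i - f_j$ is a fiber sum on $L_{ij}$. By $ETP$ it vanishes on $A \cap L_{ij}$, hence on all of $L_{ij}$.

Therefore $\phi + (f_k)_{k \in N}$ extends $\psi$ and satisfies $PO$, $ETP$ and $M$ on $\GO$. By Theorem \ref{pinter} and Remark \ref{gridclosed} it equals $\phi$.
\end{proof}

Now let $q = |\Omega|$ be finite. For a frame $X$ put
\begin{equation*}
d = q^{2^{r-1}} , \qquad Q = |X|/d .
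\end{equation*}
For each $k$ the number of $k$-fibers is $d$, and each has $Q$ points. Two distinct fibers have either $0$ or $Q/\sqrt d$ common points, so a $k$-fiber meets exactly $\sqrt d$ of the $l$-fibers, $l \neq k$. In particular, for $t$ distinct fibers,
\begin{equation}\label{once}
\text{at least } tQ(1 - t/\sqrt d\,) \text{ points lie in exactly one of them.}
\end{equation}
Let $A \subseteq X$ contain each point independently with probability $p$, and put $\lambda = pQ$. The heart of the proof is the following statement.

\begin{proposition}\label{key}
There is an absolute constant $d_0$ with the following property. If $d \geq d_0$ and $\lambda \geq \frac25 \log d$, then with probability at least $1 - 1/\log d$ the set $A$ is tight or has an isolated pair.
\end{proposition}

We prepare its proof by three lemmas, in which the assumptions of the proposition are in force. Put
\begin{equation*}
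\varepsilon = d^{-1/(10r)} , \qquad s = \lceil \log_2 (40r) \rceil , \qquad K = 2r^s .
\end{equation*}
Since $2^r \leq 4 \log d$, the following hold as $d \to \infty$, uniformly in $r$ and $q$:
\begin{equation}\label{sizes}
r = O(\log \log d) , \qquad K = (\log d)^{o(1)} , \qquad \varepsilon = o((\log d)^{-2}) .
\end{equation}

We regard subsets of $X$ as vectors over $\mathbb{F}_2$. For a family $C$ of fibers, let $\partial C$ be their sum, that is, the set of points that lie in an odd number of them. Let $Y$ be the space of all sets $\partial C$. These are the $\mathbb{F}_2$-valued fiber sums, and $\dim Y \leq rd$. Let $Y(A)$ be the subspace of those members of $Y$ that miss $A$.

\begin{lemma}\label{shadow}
With probability at least $1 - \varepsilon$, every $y \in Y(A)$ has $|y| \leq \varepsilon |X|$.
\end{lemma}

\begin{proof}
Let $U(A)$ be the union of the members of $Y(A)$. It shrinks as $A$ grows. Choose $I \subseteq X$ with $|I| = \dim Y$ such that $y \mapsto y \cap I$ is injective on $Y$. Permuting $\Omega$ independently in each coordinate gives a transitive group on $X$ that preserves $Y$. For each element $g$ of this group $gI$ has the same property as $I$, so $\dim Y(A) \leq |gI \cap U(A)|$. Averaging over $g$,
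\begin{equation}\label{density}
\dim Y(A) \leq \frac{|I| \, |U(A)|}{|X|} \leq \frac{r}{Q} \, |U(A)| .
\end{equation}

Consider $h(p) = \E \dim Y(A)$ and $u(p) = \E |U(A)|$ as functions on $[0,1]$. Adding a point $x$ to a set $A'$ lowers $\dim Y(A')$ by one if $x \in U(A')$, and leaves it unchanged otherwise. Differentiating and using \eqref{density},
\begin{equation*}
-h'(p) = \sum_{x \in X} \Prob \big( x \in U(A \setminus \{x\}) \big) \geq u(p) \geq \frac{Q}{r} \, h(p) .
\end{equation*}
Hence $h(p) \leq rd \, e^{-pQ/r}$. As $u$ is non-increasing, $\frac p2 u(p) \leq \int_{p/2}^p u \leq h(p/2)$. For large $d$ we have $\lambda \geq 2r$, so
\begin{equation*}
\frac{u(p)}{|X|} \leq \frac{2r}{\lambda} \, e^{-\lambda/(2r)} \leq d^{-1/(5r)} = \varepsilon^2 .
\end{equation*}
Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{expansion}
If $y \in Y$ and $|y| \leq \varepsilon |X|$, then $y = \partial C$ for a family $C$ with $|C| \leq K|y|/Q$.
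\end{lemma}

\begin{proof}
Choose the base point $z$ uniformly at random. For $S \neq \emptyset$ let $y_S = \{x : x^S \in y\}$. This set is a disjoint union of $|y_S|/Q$ fibers, and $y = \sum_{S \neq \emptyset} y_S$ by Lemma \ref{identity}. If $x$ is uniform and independent of $z$, then $x^S$ is uniform. Hence $\E |y_S| = |y|$.

Let $|S| \geq s$. If $y_S \neq \emptyset$, then some point of $y$ agrees with $z$ outside the $2^{r-|S|}$ coordinates $T \supseteq S$. The probability of this is at most
\begin{equation*}
q^{2^{r-|S|}} \, \frac{|y|}{|X|} \leq d^{2^{1-s}} \varepsilon \leq d^{1/(20r)} \varepsilon = \sqrt \varepsilon .
\end{equation*}
By \eqref{sizes}, $2^r \sqrt \varepsilon \leq 1/2$ for large $d$. So with probability at least $1/2$ all the sets $y_S$ with $|S| \geq s$ are empty. There are at most $r^s$ non-empty sets $S$ with $|S| < s$. Conditionally on the above event, the expectation of $\sum_S |y_S|/Q$ is therefore at most $2r^s |y|/Q$. Some base point attains this bound.
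\end{proof}

Call two fibers \textit{adjacent} if they have a common point in $A$. Connectedness of a family of fibers refers to this relation.

\begin{lemma}\label{trees}
With probability at least $1 - 3d^{-1/6}$ there is no connected family $C$ of fibers such that $|C| \geq 3$, $|\partial C| \geq |C| Q/K$ and $\partial C \cap A = \emptyset$.
\end{lemma}

\begin{proof}
Explore a connected family $C$ of size $t$ from one of its fibers, as follows. When a fiber $F$ is processed, go through the points $x \in F \cap A$. For each of them, attach to $F$, as consecutive children, all fibers of $C$ that contain $x$ and have not been reached yet. A point that produces children never does so again.

The outcome can be recorded by a rooted ordered tree on $t$ vertices (at most $4^t$ choices), the root fiber ($rd$ choices), and two labels on each other vertex. The first label is the index $k \in J$ of its fiber. The second is the point through which it was attached. This is either the point of the preceding sibling, or a new point, chosen from the $Q$ points of the parent fiber. The record determines $C$. Give it the weight $p^a$, where $a$ is the number of new points. The total weight of the records of size $t$ is at most
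\begin{equation*}
4^t \, rd \, \big( r(1 + pQ) \big)^{t-1} \leq d \big( 4r(1+\lambda) \big)^t \leq d \, e^{\lambda t/(100K)} .
\end{equation*}
The last step holds for large $d$ by \eqref{sizes}, since $\lambda \geq \frac25 \log d$.

For a fixed record, the probability that its $a$ distinct new points are in $A$ while $\partial C$ misses $A$ is at most $p^a e^{-p|\partial C|}$. If $t \leq \sqrt d/100$, then $|\partial C| \geq 0.99\, tQ$ by \eqref{once}. For larger $t$ we use the assumption $|\partial C| \geq tQ/K$, and that $0.99\lambda \geq K$ for large $d$. So the probability that a family as in the lemma exists is at most
\begin{equation*}
\sum_{t \geq 3} d \, e^{-0.98 \lambda t} + \sum_{t > \sqrt d/100} d \, e^{-0.99 \lambda t/K} \leq 2d^{-0.176} + 2d \, e^{-\sqrt d/100} \leq 3 d^{-1/6} . \qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
For large $d$ we have $\varepsilon + 3d^{-1/6} \leq 1/\log d$. Assume that the conclusions of Lemmas \ref{shadow} and \ref{trees} hold and that $A$ has no isolated pair. We show that $A$ is tight.

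\medskip

(I) Modulo $2$: Let $y \in Y(A)$, let $C$ be a smallest family with $\partial C = y$, and let $C'$ be a connected component of $C$. The fibers of $C$ through a point of $A$ are even in number and belong to one component. Hence $\partial C' \in Y(A)$, and $|\partial C'| \leq \varepsilon |X|$. No smaller family has the same sum as $C'$, since otherwise $C$ would not be smallest. So Lemma \ref{expansion} gives $|\partial C'| \geq |C'|Q/K$, and by Lemma \ref{trees}, $|C'| \leq 2$. A component of size two would be an isolated pair. Thus every component is a single fiber that misses $A$, and such fibers span $Y(A)$.

\medskip

(II) Over the reals: Let $\Lambda$ be the group of functions $X \to \mathbb{Z}$ that satisfy \eqref{cube} and vanish on $A$. These conditions are linear equations with integer coefficients, so $\Lambda$ spans the space of real fiber sums vanishing on $A$. Let $\Lambda_0 \subseteq \Lambda$ be generated by the indicators of the fibers that miss $A$.

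If $f \in \Lambda$, then by Lemma \ref{identity} the set on which $f$ is odd belongs to $Y(A)$. By (I) there is $f_0 \in \Lambda_0$ such that $f - f_0$ is even everywhere, and then $(f - f_0)/2 \in \Lambda$. So every element of the finitely generated abelian group $\Lambda/\Lambda_0$ is divisible by $2$, and this group is finite. Hence $\Lambda_0$ has the same real span as $\Lambda$, which shows that $A$ is tight.
\end{proof}

Next we count isolated pairs. A frame has $\binom r2 d^{3/2}$ pairs of distinct intersecting fibers. Such a pair is isolated if and only if $A$ meets its intersection and misses its symmetric difference. So the number $Z$ of isolated pairs satisfies
\begin{equation}\label{mean}
\begin{split}
\E Z &= \binom r2 d^{3/2} \left( 1 - (1-p)^{Q/\sqrt d} \right) (1-p)^{2Q(1 - 1/\sqrt d)} \\
&\leq \binom r2 d \lambda \, e^{-2\lambda(1 - 1/\sqrt d)} .
\end{split}
\end{equation}
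In particular, for large $d$,
\begin{equation}\label{nopair}
\lambda \geq \log d \quad \text{implies} \quad \E Z \leq d^{-1/2} .
\end{equation}

We return to the setting of Theorem \ref{main}. The frame $\GO$ has $d = D$, and the frames $L_{ij}$ have $d = \sqrt D$. In all of them $Q = D/q$, so $\lambda = m/D$ and $\mu = \binom n2 D \lambda e^{-2\lambda}$. Since $m \leq D^2$, we have $D \to \infty$, and $n = O(\log \log D)$. The function $\lambda e^{-2\lambda}$ decreases for $\lambda \geq 1$, so
\begin{equation}\label{range}
\begin{array}{ll}
\mu \geq \min \{ m/e^2 , \ \frac12 \log D \} & \text{if } \lambda \leq \frac12 \log D , \\[2pt]
\mu \leq n^2 (\log D)/D & \text{if } \lambda \geq \log D .
\end{array}
\end{equation}

From now on $Z$ counts the isolated pairs of $A$ in $\GO$. Let $Z'$ count those isolated pairs $\{F,F'\}$ for which some game in $F \cap A$ has two equivalent players.

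\begin{lemma}\label{poisson}
Let $m \to \infty$ and $\lambda \leq \log D$. If $\mu$ is bounded, then $\Prob(Z = 0) = e^{-\mu} + o(1)$, and $Z' = 0$ w.h.p. If $\mu \to \infty$, then $Z > Z'$ w.h.p.
\end{lemma}

\begin{proof}
As $Q \geq D^{3/4}$, both $p^2 Q$ and $\lambda/\sqrt D$ tend to $0$. So a pair of intersecting fibers is isolated with probability $\pi = (1+o(1)) \lambda e^{-2\lambda}/\sqrt D$, and $\E Z = (1+o(1))\mu$ by \eqref{mean}. Each $L_{ij}$ contains a fraction $1/\sqrt D$ of the games of $\GO$. Summing over these games and the pairs of fibers through them,
\begin{equation*}
\E Z' \leq \binom n2 \frac{m}{\sqrt D} \binom n2 e^{-2\lambda + o(1)} = o(\mu) .
\end{equation*}

Write $Z = \sum_\alpha I_\alpha$, where $\alpha$ runs over the pairs of distinct intersecting fibers. Let $\beta$ be a neighbour of $\alpha$ if a fiber of $\beta$ meets a fiber of $\alpha$. The independence required for \eqref{stein} then holds. A fiber meets at most $n \sqrt D$ fibers, so $\alpha$ has at most $2n^2 D$ neighbours among the $\binom n2 D^{3/2}$ pairs. Hence $b_1 = O(\mu^2/\sqrt D)$.

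Let $\alpha \neq \beta$ be neighbours, consisting together of $t \in \{3,4\}$ fibers, and suppose that both are isolated. Then $A$ misses every point that lies in exactly one of the $t$ fibers. By \eqref{once} this has probability at most $2e^{-t\lambda}$ for large $D$. In addition, one of the following events occurs. Both concern other points, so they are independent of the previous event.

\begin{itemize}
\item Some point of $A$ lies in all $t$ fibers. This is always so when $t = 3$. There are at most $n^t$ choices of $(\alpha,\beta)$ through a given point, so the contribution to $b_2$ is at most $2m(n^3 e^{-3\lambda} + n^4 e^{-4\lambda}) = O(n^2 e^{-\lambda} \mu)$.

\item We have $t = 4$, and $A$ contains two distinct points, one in the intersection of $\alpha$ and one in that of $\beta$. Each $(\alpha,\beta)$ contributes at most $2 e^{-4\lambda} \lambda^2/D = O(\pi^2)$, which is $O(b_1)$ in total.
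\end{itemize}

Therefore $b_1 + b_2 = O(\mu^2/\sqrt D + n^2 e^{-\lambda} \mu)$.

If $\mu$ is bounded, then $\lambda \geq \frac12 \log D$ eventually, by \eqref{range}. So $b_1 + b_2 \to 0$, and the claims follow from \eqref{stein} and from $\E Z' \to 0$.

If $\mu \to \infty$, then
\begin{equation*}
\frac{\operatorname{Var} Z}{\mu^2} = O \left( \frac1\mu + \frac{1}{\sqrt D} + \frac{e^\lambda}{m} \right) .
\end{equation*}
Here $e^\lambda/m \leq e/m$ if $\lambda \leq 1$, and $e^\lambda/m = e^\lambda/(\lambda D) \leq 1/\log D$ if $1 \leq \lambda \leq \log D$. By the inequalities of Chebyshev and Markov, $Z > \mu/2 > Z'$ w.h.p.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First, if $Z > Z'$, then $A$ is not a Young class. Indeed, take an isolated pair that is not counted by $Z'$. It consists of an $i$-fiber $F$ and a $j$-fiber $F'$ with $i \neq j$. Add $1$ to $\phi_i$ on $F$, and subtract $1$ from $\phi_j$ on $F'$. The new solution on $A$ differs from $\phi$ and satisfies $M$. It satisfies $PO$ because $F \cap A = F' \cap A$, and $ETP$ because the games affected have no equivalent players.

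By passing to subsequences, it is enough to treat the following two cases.

\medskip

(I) $\mu \to \infty$: By \eqref{range}, $\lambda \leq \log D$ eventually. By Lemma \ref{poisson}, w.h.p. $A$ has an isolated pair and is not a Young class. This gives (i) and (ii).

\medskip

(II) $\mu$ is bounded: By \eqref{range}, $\lambda \geq \log \sqrt D$ eventually. Apply Proposition \ref{key} and \eqref{nopair} to the frames $L_{ij}$. The probability that some $A \cap L_{ij}$ is not tight in $L_{ij}$ is at most
\begin{equation*}
\binom n2 \left( \frac{2}{\log D} + D^{-1/4} \right) \to 0 .
\end{equation*}
The expected number of fibers of these frames that miss $A$ is at most
\begin{equation*}
\binom n2 (n-1) \sqrt D \, e^{-\lambda} = (n-1) \sqrt{\binom n2 \frac{\mu}{\lambda}} = O \left( \frac{n^2}{\sqrt{\log D}} \right) \to 0 .
\end{equation*}
So w.h.p. every $A \cap L_{ij}$ is determining in $L_{ij}$. Now apply Proposition \ref{key} to $\GO$. Together with Lemma \ref{reduction} it shows that w.h.p. $Z = 0$ implies that $A$ is a Young class.

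It remains to see that $Z' = 0$ w.h.p., which gives the converse implication, and that $\Prob(Z = 0) = e^{-\mu} + o(1)$. Along the terms with $\lambda \leq \log D$ this is Lemma \ref{poisson}. Along the other terms $Z = 0$ w.h.p. by \eqref{nopair}, and $\mu \to 0$ by \eqref{range}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{threshold}]
(i) By \eqref{mstar}, $\mu = (2\lambda/\log D) \, e^{-\xi}$ and $2\lambda = (1+o(1)) \log D + \xi$. So $\mu \to e^{-c}$ if $\xi \to c$, and $\mu \to 0$ if $\xi \to \infty$. If $\xi \to -\infty$, then $\mu \to \infty$: we have $\mu \geq e^{-\xi}$ when $\lambda \geq \frac12 \log D$, and otherwise \eqref{range} applies.

(ii) If four given players form an equivalence set, then $5 \cdot 2^{n-4} - 1$ of the $2^n - 1$ dividends are free. Such games make up a fraction $D^{-11/8}$ of $\GO$. So the expected number of games in $A$ with an equivalence set of size four is at most $n^4 m D^{-11/8} \to 0$.
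\end{proof}

\begin{remark}
In place of $M$, \cite{Young1985} uses Strong Monotonicity: $v'_i \geq w'_i$ implies $\psi_i(v) \geq \psi_i(w)$. On a finite class the two versions of the axiomatization hold or fail together. Strong Monotonicity implies $M$. Conversely, $\phi_i(v) > \phi_i(w)$ whenever $v'_i \geq w'_i$ and $v'_i \neq w'_i$. So if $\psi \neq \phi$ satisfies $PO$, $ETP$ and $M$ on a finite class, then $\phi + \eta(\psi - \phi)$ is also strongly monotonic for small $\eta > 0$. Hence Theorem \ref{main} holds for Young's original axioms too.
\end{remark}

Finally, we apply Lemma \ref{reduction} with $\Omega = \R$, where the deleted games are not random. Note that $\G \setminus \{w\}$ is not $M$-closed if $w$ is symmetric. To see this, let $v$ differ from $w$ only in the dividend of $N \setminus \{k\}$. Then $N \setminus \{k\}$ is an equivalence set in $v$, and $w$ is the only symmetric game with $w'_k = v'_k$.

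\begin{theorem}\label{deletion}
Let $n \geq 3$ and $\sigma = 2^{n-1} - 1$.
\begin{itemize}
\item[(i)] If $B \subseteq \G$ has $\sigma$-dimensional Hausdorff measure zero, then $\G \setminus B$ is a Young class.
\item[(ii)] There is a set $B$, contained in the union of two affine subspaces of dimension $\sigma$, such that $\G \setminus B$ is not a Young class.
\item[(iii)] The games with at most one pair of equivalent players form a Young class.
\end{itemize}
\end{theorem}

\begin{proof}
Let $X$ be a frame over $\R$, let $V_k$ be the $k$-fiber through the origin, and put $V_S = \sum_{k \in S} V_k$. Suppose that $B \subseteq X$ meets every affine subspace $x + V_S$, $S \neq \emptyset$, in a Lebesgue null set of that subspace. We claim that $X \setminus B$ is determining.

Let $f$ be a fiber sum that vanishes outside $B$, and let $x \in X$. For any $h_k \in V_k$, $k \in J$,
\begin{equation*}
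\sum_{S \subseteq J} (-1)^{|S|} f \Big( x + \sum_{k \in S} h_k \Big) = 0 ,
\end{equation*}
because for a $k$-function the terms cancel in pairs. The map $(h_k)_{k \in J} \mapsto \sum_{k \in S} h_k$ is linear and onto $V_S$. So for almost every $(h_k)_{k \in J}$ all the points with $S \neq \emptyset$ lie outside $B$. Hence $f(x) = 0$, which proves the claim.

\medskip

(i) In $\G$ and in each $L_{ij}$ we have $\dim V_k = \sigma$, and $B$ is null in every affine subspace of dimension at least $\sigma$. Apply the claim and Lemma \ref{reduction}.

\medskip

(ii) Take a game $v$ with no equivalent players. Let $B$ consist of the games $w \neq v$ with $w'_1 = v'_1$ or $w'_2 = v'_2$. On $\G \setminus B$, a transfer between Players $1$ and $2$ in the single game $v$ violates none of the axioms.

\medskip

(iii) Let $B$ be the set of games with at least two pairs of equivalent players. Let $u_a$ be the game whose only non-zero dividend is that of $\{a\}$, equal to $1$. Player $a$ is equivalent to no other player in $u_a$.

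In the frame $\G$, the set $B$ is covered by the subspaces $L_{ab}$. None of them contains any $V_k$: one of the two players, say $a$, differs from $k$, and $u_a \in V_k \setminus L_{ab}$. In the frame $L_{ij}$, the set $B \cap L_{ij}$ is covered by the subspaces $L_{ab}$ with $\{a,b\} \neq \{i,j\}$. Now one of the two players, say $a$, is outside $\{i,j\}$, and again $u_a \in V_k \setminus L_{ab}$ for every $k$. So in both frames $B \cap (x + V_S)$ lies in finitely many proper affine subspaces of $x + V_S$. Apply the claim and Lemma \ref{reduction}.
\end{proof}

Part (iii) cannot be strengthened to the games with no equivalent players. On that class $ETP$ is vacuous, and the marginal vector of any fixed order of the players satisfies $PO$ and $M$.

\end{document}
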